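# Revisiting the real vector search problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cotler, Huang, and McClean proved that a quantum algorithm needs $\Omega(2^{n/2})$ time to find the one real vector in a list of random $n$-qubit states. In this note, we derive their theorem from the classical birthday bound without computing any moment of a Haar-random state. The key observation is that a real rotation can make all amplitudes of any complex vector equal in modulus. One average over random signs then handles real and complex states together. We find that $N$ copies of each of $C$ states allow a success probability of at most $1/C+N(N-1)/2^{n+1}$.

## I. Introduction

Dequantized algorithms replace copies of a quantum state $|x\rangle$ with sample and query (SQ) access to the vector $x$. Cotler, Huang, and McClean [1] showed that the replacement can be exponentially more powerful than the original. Their main example is the *real vector search problem*, which takes constant time with SQ access and $\Omega(2^{n/2})$ time with copies of states.

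The difficulty lies in showing that $N$ copies of a random real state resemble $N$ copies of a random complex state. The proof in [1] writes the real average as a sum over pairings and the complex average as a multiple of the symmetric projector. It then splits off a positive semidefinite remainder and estimates a ratio of Gamma functions. Schatzki [2] gave a related proof using the Brauer algebra. Nemoz, Alléaume, and Brown [3] computed the exact distance using harmonic polynomials.

Another route passes through states with random binary phases. Brakerski and Shmueli [4] showed that these resemble complex Haar-random states, and Ananth, Gulati, Qian, and Yuen [5] simplified the proof. Averaging over real rotations, as in [3, Lemma 4], transfers the result to real Haar-random states. This route still needs the formula for the complex Haar moments, followed by a second estimate in the symmetric subspace.

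Here we show that neither average has to be computed. We use only one property of the two distributions, namely that real rotations preserve them. The proof needs no pairings, symmetric subspace, representation theory, or concentration inequality.

Several ingredients have precedents. The sign average in Lemma 1 is the standard one from [4, 5]. The closest strategy is that of Brakerski and Magrafta [6], who make a state approximately flat with a real unitary and then apply random signs and a random permutation; see also [7]. Comparing two ensembles through a shared positive component is also a known device, used for example in [8, Appendix B] and, together with Haar invariance, in [9, Section 5.2]. Our contribution is to flatten *exactly*, with a rotation that depends on the vector and is then absorbed by invariance. This removes the permutation, the flatness estimate, and the separate treatment of the complex ensemble.

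We first review the access models and solve a toy problem about flat vectors. We then prove the lower bound by reducing to the toy problem. We close with comments on sharpness and on quantum outputs.

## II. A brief review of the access models

Throughout, $d=2^n$ with $n\geq1$. SQ access to $x\in\mathbb C^d$ lets a classical algorithm read any entry of $x$, read $\|x\|_2$, or sample an index with probability proportional to the squared modulus of its entry. Each operation has unit cost.

A quantum algorithm instead requests copies of $|x\rangle$, also at unit cost. An algorithm that requests at most $N$ copies, adaptively or not, can be handed all $N$ at the start. It then holds

$$P(x)=\big(|x\rangle\langle x|\big)^{\otimes N}.$$

Any yes/no test on these copies accepts with probability $\operatorname{tr}(MP(x))$ for some operator $0\preceq M\preceq I$. Here $A\preceq B$ means that $B-A$ is positive semidefinite.

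Let $\varepsilon_N$ be the probability that $N$ independent uniform draws from $[d]=\{1,\dots,d\}$ contain a repetition. A union bound over pairs gives

$$\varepsilon_N=1-\binom dN\frac{N!}{d^N}\leq\frac{N(N-1)}{2d}.\tag{1}$$

## III. A toy problem: flat vectors with random signs

Call $y\in\mathbb C^d$ *flat* if $|y_j|^2=1/d$ for every $j$. Let $S=\operatorname{diag}(s_1,\dots,s_d)$, where the $s_j$ are independent uniform signs. As a warm-up, we ask how much $N$ copies of $|Sy\rangle$ reveal about a flat vector $y$. All but a fraction $\varepsilon_N$ of the averaged state turns out to be independent of $y$.

**Lemma 1 (Random signs).** *There is an operator $B\succeq0$ with $\operatorname{tr}B=1-\varepsilon_N$ such that $\mathbb E_S\,P(Sy)\succeq B$ for every flat $y\in\mathbb C^d$.*

*Proof.* Expand $|Sy\rangle^{\otimes N}$ in the basis $|j_1,\dots,j_N\rangle$, and group the terms by the set $T$ of indices that occur an odd number of times. This gives

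$$|Sy\rangle^{\otimes N}=\sum_{T\subseteq[d]}s_T\,|v_T\rangle,\qquad s_T=\prod_{j\in T}s_j,$$

where the vectors $|v_T\rangle$ do not depend on $S$.

If $|T|=N$, the tuples in the group are exactly the $N!$ orderings of $T$. Writing $|e_T\rangle$ for the sum of these $N!$ basis vectors, we have $|v_T\rangle=\big(\prod_{j\in T}y_j\big)|e_T\rangle$. By flatness, the coefficient has squared modulus $d^{-N}$.

Now $\mathbb E[s_Ts_{T'}]$ equals $1$ if $T=T'$ and $0$ otherwise. Keeping only the sets of size $N$, we obtain

$$\mathbb E_S\,P(Sy)=\sum_T|v_T\rangle\langle v_T|\;\succeq\;\frac1{d^N}\sum_{|T|=N}|e_T\rangle\langle e_T|=:B.$$

The operator $B$ does not depend on $y$, and its trace is $\binom dN N!/d^N=1-\varepsilon_N$. $\square$

## IV. Exponential lower bound for the real vector search problem

We now turn to the problem of [1].

**Definition 1 (Real vector search).** Let $C\geq2$, and let $k^*\in[C]$ be a hidden index. Unit vectors $x_1,\dots,x_C$ are drawn independently. The vector $x_{k^*}$ is uniform on the unit sphere of $\mathbb R^d$, and the others are uniform on the unit sphere of $\mathbb C^d$. The task is to find the real vector.

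As in the proof in [1], finding the vector means identifying $k^*$. Section VI treats algorithms that output a state instead. We take $k^*$ to be uniformly random, so the lower bound also applies to algorithms that must succeed for every $k^*$.

With SQ access, $C$ queries suffice, since almost surely only $x_{k^*}$ has a real first entry [1]. For the quantum lower bound, the following fact connects the problem to Lemma 1.

**Lemma 2 (Exact flattening).** *For every unit vector $x\in\mathbb C^d$, there is a real orthogonal matrix $R$ such that $Rx$ is flat.*

*Proof.* A global phase does not affect flatness, so we may assume that $x^{\mathsf T}x$ is real. Write $x=a+ib$ with $a,b\in\mathbb R^d$. Then $2\,a\cdot b=\operatorname{Im}(x^{\mathsf T}x)=0$. Since $d$ is even, the vectors

$$u=\tfrac1{\sqrt d}(1,1,\dots,1,1),\qquad w=\tfrac1{\sqrt d}(1,-1,\dots,1,-1)$$

are orthonormal. Hence some real orthogonal $R$ satisfies $Ra=\|a\|u$ and $Rb=\|b\|w$. Every entry of $Rx$ is $(\|a\|\pm i\|b\|)/\sqrt d$, which has squared modulus $1/d$. $\square$

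Lemma 2 is a special case, for the matrix $\operatorname{Re}(xx^\dagger)$, of the classical fact that a real symmetric matrix has constant diagonal in some orthonormal basis. With it we can prove the main theorem of [1] in quantitative form.

**Theorem 1.** *A quantum algorithm that uses at most $N$ copies of each of $|x_1\rangle,\dots,|x_C\rangle$ solves the real vector search problem with probability at most*

$$\frac1C+\varepsilon_N\;\leq\;\frac1C+\frac{N(N-1)}{2^{n+1}}.$$

*In particular, beating a random guess by any positive constant requires $\Omega(2^{n/2})$ time.*

*Proof.* Let $O$ be a Haar-random real orthogonal matrix, independent of $S$, and set

$$\tau=\mathbb E_O\big[O^{\otimes N}B\,(O^{\mathsf T})^{\otimes N}\big],\qquad\text{so that}\qquad\operatorname{tr}\tau=1-\varepsilon_N.$$

Fix a unit vector $x\in\mathbb C^d$, and take $R$ from Lemma 2. Since $SR$ is real orthogonal, $OSR$ has the same distribution as $O$. Lemma 1 with $y=Rx$ therefore gives

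$$\mathbb E_O\,P(Ox)=\mathbb E_O\Big[O^{\otimes N}\,\big(\mathbb E_S\,P(SRx)\big)\,(O^{\mathsf T})^{\otimes N}\Big]\succeq\tau.\tag{2}$$

Let $\rho_{\mathbb R}$ and $\rho_{\mathbb C}$ be the averages of $P(x)$ over the real and complex unit spheres. Both distributions are preserved by $x\mapsto Ox$. Averaging (2) over $x$ thus yields $\rho_{\mathbb R}\succeq\tau$ and $\rho_{\mathbb C}\succeq\tau$. For every $0\preceq M\preceq I$, it follows that

$$\operatorname{tr}(M\rho_{\mathbb R})\leq\operatorname{tr}(M\tau)+\operatorname{tr}(\rho_{\mathbb R}-\tau)\leq\operatorname{tr}(M\rho_{\mathbb C})+\varepsilon_N.\tag{3}$$

Let $p_k$ be the probability that the algorithm answers $k$ when $k^*=k$. Let $q_k$ be the probability that it answers $k$ when all $C$ vectors are drawn independently from the complex sphere.

Consider the following test on $N$ copies of $|x_k\rangle$: draw the other $C-1$ vectors from the complex sphere, run the algorithm, and accept if it answers $k$. Applied to this test, (3) says that $p_k\leq q_k+\varepsilon_N$. Since $\sum_kq_k\leq1$, the success probability is

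$$\frac1C\sum_{k=1}^Cp_k\leq\frac1C+\varepsilon_N.$$

By (1), success probability $1/C+\delta$ forces $N\geq\sqrt{2\delta}\cdot2^{n/2}$. Each copy has unit cost, so the running time obeys the same bound. $\square$

For the success probability $0.9$ used in [1], we get $N\geq\sqrt{0.8}\cdot2^{n/2}$ for every $C\geq2$, constant or not. The remaining sections are not needed for this conclusion.

## V. Comments on sharpness

Both $\rho_{\mathbb R}-\tau$ and $\rho_{\mathbb C}-\tau$ are positive semidefinite with trace $\varepsilon_N$. The triangle inequality gives

$$\tfrac12\|\rho_{\mathbb R}-\rho_{\mathbb C}\|_1\leq\varepsilon_N.\tag{4}$$

The bound stated in [1] for this quantity is $2N^2/d$. The upper bound $1-\prod_{j=1}^{N-1}\frac{d+j}{d+2j}$ from [2] is slightly smaller than $\varepsilon_N$, and the exact value appears in [3].

Asymptotically, (4) loses nothing. It is shown in [3] that the left side tends to $1-e^{-\alpha^2/2}$ when $N\sim\alpha\sqrt d$ and $d\to\infty$. The birthday probability $\varepsilon_N$ has the same limit.

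Because (2) holds for each fixed $x$, the bound (4) also holds for any two distributions of unit vectors in $\mathbb C^d$ that real rotations preserve. In particular, the $N$-copy average over any orbit of the real orthogonal group is within trace distance $\varepsilon_N$ of $\rho_{\mathbb C}$. Orthogonal and unitary averages of more general inputs are compared in [10, 11].

## VI. Other types of output

One could instead ask the algorithm to output an $n$-qubit state $\omega$ close to $|x_{k^*}\rangle$. This is also exponentially hard.

**Proposition 1.** *If the algorithm uses at most $N$ copies of each input, then*

$$\mathbb E\,\langle x_{k^*}|\omega|x_{k^*}\rangle\leq\frac1C+\frac1{\sqrt d}+2\varepsilon_{N+1}.$$

*Proof.* Let $f_k$ be the mean of $\langle x_k|\omega|x_k\rangle$ when $k^*=k$, and let $g_k$ be its mean when all inputs are complex. A swap test between $\omega$ and one further copy of $|x_k\rangle$ accepts with probability $\frac12+\frac12\langle x_k|\omega|x_k\rangle$. Applying (3) with $N+1$ copies gives $f_k\leq g_k+2\varepsilon_{N+1}$.

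Now let all inputs be complex, and let $G$ be their Gram matrix. It has the same nonzero eigenvalues as $\sum_k|x_k\rangle\langle x_k|$, so

$$\sum_k\langle x_k|\omega|x_k\rangle\leq\|G\|_{\mathrm{op}}\leq1+\|G-I\|_{\mathrm F}.$$

Each off-diagonal entry of $G$ has mean squared modulus $1/d$. Hence $\mathbb E\|G-I\|_{\mathrm F}\leq C/\sqrt d$, and $\sum_kg_k\leq1+C/\sqrt d$. Averaging the bound on $f_k$ over $k$ proves the claim. $\square$

## VII. Discussion

The proof explains why the threshold is $2^{n/2}$. A Haar-random state, real or complex, is a flat vector with random signs, written in a random real basis. When the $N$ copies occupy distinct basis vectors, the phases of the flat vector combine into one global phase, which cannot be observed. Evidence that the state is real can therefore come only from a collision, and a constant chance of collision requires on the order of $\sqrt d$ copies. SQ access avoids this obstacle because it returns an amplitude, phase included, in a single query.
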